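# RankDecode: Inverting the DeepHit Ranking Loss for Competing Risks Survival Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep competing-risks models are often trained on a censored log-likelihood plus an exponential ranking loss. This objective is improper, so even its exact minimizer can report incorrect risks. We show that the distortion can be undone after training. We construct an explicit decoder that runs backward in time and uses only a patient's predicted curves, the censoring law, and two population curves per cause. Assume conditionally independent censoring, and that the probabilities of remaining event-free and uncensored at the horizon are bounded below. Then the decoder maps the population minimizer to the true conditional distribution, in continuous or discrete time. For every predictor, the mean squared Hellinger error after decoding is at most a constant times the excess population objective. The constant depends on the ranking temperature but not on the ranking weight. For positive $\beta$-Hölder densities with $d$ covariates and smooth covariate-independent censoring, a decoded softmax B-spline network attains squared $L^1$ error $O(n^{-2\beta/(2\beta+d+1)}\log^3 n)$ at every fixed weight.

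## 1 Introduction

A competing-risks model should both order patients by risk and report correct probabilities. DeepHit (Lee et al., 2018) pursues these goals by adding a pairwise ranking loss, with weight $\lambda$, to the negative log-likelihood. M2M-FSurv (Anonymous, 2027) uses the same objective in continuous time, with B-spline density heads.

The consistency theorem for M2M-FSurv requires $\lambda_n\to0$, whereas training uses a fixed weight. At a fixed weight the objective is improper (Alberge et al., 2026b). In the example of Section 5, its minimizer reports risks of $0.6$ and $0.4$ when the true risks are $0.8$ and $0.2$.

We ask whether the ranking loss destroys the true risks or only re-encodes them. The loss couples all patients, times and causes. Its strength also grows with $\lambda$, so one might expect any inverse to become unstable for large weights.

We make three contributions under the censoring and positivity conditions of Assumption 1. First, we give an explicit inverse and bound its error by the excess objective, uniformly over weights and architectures. Second, we show that estimating its population curves from $m$ validation subjects adds $O(1/m)$ to the mean squared error of each cumulative incidence, again uniformly in $\lambda$. Third, under the further smoothness and censoring conditions of Assumption 2, we obtain the usual nonparametric rate, up to logarithms, at any fixed weight. This last result uses the softmax head of M2M-FSurv with feedforward logits.

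## 2 Related Work

**Proper Objectives for Survival Analysis.** Rindt et al. (2022) show that the censored likelihood is proper and that time-dependent concordance is not. Alberge et al. (2026b) note the impropriety of DeepHit's objective and find that tuning for the Brier score down-weights its ranking term. Anonymous (2027) proves consistency, without a rate, when that term vanishes asymptotically. We keep the term and invert its effect.

**Calibration.** Goldstein et al. (2020) and Kamran & Wiens (2021) improve calibration by changing the training loss. Qi et al. (2024) use conformal post-processing for a single event type. Alberge et al. (2026a) recalibrate competing-risks models against marginal incidence curves. Our target is the full conditional law, and our map has no tuning parameters.

**Composite Losses.** Reading a probability from a first-order condition is the idea behind proper composite losses (Reid & Williamson, 2010), extended to general outcome spaces by Cranko et al. (2019). Agarwal (2014) derives regret bounds from strongly proper losses. The closest analogue of our question is the inversion of the focal loss by Charoenphakdee et al. (2021). For binary labels, Kotłowski et al. (2011) and Menon & Williamson (2016) relate pairwise losses to pointwise losses and class probabilities. We borrow this viewpoint. To our knowledge, the inverse for the censored likelihood-plus-ranking objective and its stability uniformly in $\lambda$ are new.

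## 3 Methodology

### 3.1 Problem Formulation

Let $W$ be the input, $T$ the event time, and $J\in\{1,\dots,K\}$ the cause. Let $C$ be the censoring time, truncated at the horizon $\tau$. We observe $W$, $Y=\min(T,C)$ and $D=J\,\mathbb 1(T\le C)$. Write $\Pi(\cdot\mid w)$ for the conditional law of $C$, and set
$$G(t\mid w)=P(C\ge t\mid w),\qquad G_+(t\mid w)=P(C>t\mid w).$$

Let $\nu$ be Lebesgue measure on $[0,\tau]$, or counting measure on a finite grid in $(0,\tau]$. A *predictor* is a measurable family $f_k(t\mid w)\ge0$ with $S_f(\tau\mid w)>0$, where
$$F_k(t\mid w)=\int_{[0,t]}f_k(s\mid w)\,\nu(ds),\qquad S_f=1-\sum_kF_k .$$
We regard $f(\cdot\mid w)$ as a probability density on
$$\mathcal O=([0,\tau]\times\{1,\dots,K\})\cup\{\partial\}.$$
The outcome $\partial$ means $T>\tau$ and has mass $S_f(\tau\mid w)$. For densities on $\mathcal O$, put $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

**Assumption 1.** The true conditional law is a predictor $f_0$, with survival function $S_0$. Given $W$, $C$ is independent of $(T,J)$. For all $w$, we have $G(\tau\mid w)\ge g_*>0$ and $S_0(\tau\mid w)\ge s_*>0$.

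### 3.2 Loss Function

Fix a weight $\lambda\ge0$ and a temperature $\rho>0$. With primes denoting an independent subject, the population objective is
$$\mathcal L_\lambda(f)=R(f)+\lambda\sum_kE\Big[\mathbb 1(D=k,\,Y<Y')\,e^{-\{F_k(Y\mid W)-F_k(Y\mid W')\}/\rho}\Big].\tag{1}$$
Here $R(f)=\mathrm{KL}(P^{\rm obs}_{f_0}\Vert P^{\rm obs}_f)$ is the expected censored negative log-likelihood, centered at $f_0$. The *excess objective* is $\mathcal E_\lambda(f)=\mathcal L_\lambda(f)-\inf\mathcal L_\lambda$, with the infimum over all predictors.

### 3.3 Decoder Description

**Population curves.** For a predictor $f$, define
$$A_k(t)=E\big[\mathbb 1(Y>t)\,e^{F_k(t\mid W)/\rho}\big],\qquad B_k(dt)=E\big[\mathbb 1(D=k,Y\in dt)\,e^{-F_k(Y\mid W)/\rho}\big].\tag{2}$$

**Patient-level quantities.** Suppress $w$, write $S=S_f$, and set
$$a_k(t)=\frac\lambda\rho e^{-F_k(t)/\rho}A_k(t),\qquad b_k(dt)=\frac\lambda\rho e^{F_k(t)/\rho}B_k(dt),\qquad \mu_k(dt)=\frac{\Pi(dt)}{S(t)}+G_+(t)\,b_k(dt).$$
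In continuous time, let $\Gamma_k(s,t)=\exp(-\int_s^ta_kf_k)$. In discrete time, let $\Gamma_k(s,t)=\prod_j\{1+a_k(j)f_k(j)\}^{-1}$, the product running over grid points $j\in[s,t]$.

**Decoded law.** We define $\operatorname{Dec}f(\cdot\mid w)$ as the probability density $q$ on $\mathcal O$ satisfying
$$G(s)\,q_k(s)=f_k(s)\int_{[s,\tau]}\Gamma_k(s,t)\,S_q(t)\,\mu_k(dt)\qquad\text{for all }s,k.\tag{3}$$
It exists, is unique, and has $q(\partial)>0$ (Lemma A.1). With the population curves held fixed, $q$ is the outcome law under which this patient's prediction would be stationary. For $\lambda=0$ the decoder is the identity.

### 3.4 Computation

Suppose events and censoring lie on $\{1,\dots,\tau\}$. Start from $Z(\tau)=1$ and $r_k(\tau+1)=0$. For $t=\tau,\dots,1$, compute
$$r_k(t)=\frac{Z(t)\mu_k(\{t\})+r_k(t+1)}{1+a_k(t)f_k(t)},\qquad \tilde q_k(t)=\frac{f_k(t)r_k(t)}{G(t)},\qquad Z(t-1)=Z(t)+\sum_k\tilde q_k(t).$$
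Then $q_k=\tilde q_k/Z(0)$. The cost is $O(K\tau)$ per patient.

In either time setting, the *plug-in decoder* $\widehat{\operatorname{Dec}}$ replaces the expectations in (2) by averages over $m$ iid validation subjects. It also replaces $\Pi$ by an estimated law $\widehat\Pi$ on $[0,\tau]$ with $\widehat G(\tau\mid w)>0$.

## 4 Theoretical Analysis

Distances between conditional laws are evaluated at an independent input $W$. All proofs are in Appendix A.

### 4.1 Recovery Results

**Theorem 4.1 (Error bound uniform in the weight).** Under Assumption 1, there is a constant $c_0=c_0(K,\rho,g_*,s_*)$ such that, for every $\lambda\ge0$ and every predictor $f$,
$$E\,H^2(\operatorname{Dec}f,f_0)\le c_0\,\mathcal E_\lambda(f).$$

The theorem needs no smoothness, no bounds on the densities, and no restriction on the architecture or grid size. Since total variation is at most $H$, it also controls each decoded cumulative incidence function uniformly in time.

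The proof shows that every bounded, centered function of the outcome is the derivative of the loss along some perturbation of $f$. The size and second-order cost of that perturbation are controlled independently of $\lambda$. Any discrepancy between $\operatorname{Dec}f$ and $f_0$ therefore yields a definite decrease of the objective.

**Corollary 4.2 (Exact recovery).** Under Assumption 1, $\mathcal L_\lambda$ has a minimizer $f^\lambda$, unique up to null sets, and $\operatorname{Dec}f^\lambda=f_0$ almost everywhere.

**Theorem 4.3 (Plug-in decoding).** Under Assumption 1, fix a predictor $f$ independently of the validation sample. Let $\widehat q=\widehat{\operatorname{Dec}}f$ and
$$\delta^2=E\Big[\{1-\log S_f(\tau\mid W)\}^2\sup_t|\widehat G(t\mid W)-G(t\mid W)|^2\Big].$$
There is $c_1=c_1(K,\rho,g_*,s_*)$ such that, for every $\lambda\ge0$ and measurable $U\subseteq\mathcal O$,
$$E\,|\widehat q(U\mid W)-f_0(U\mid W)|^2\le c_1\{\mathcal E_\lambda(f)+m^{-1}+\delta^2\},\tag{4}$$
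$$E\,\Vert\widehat q-f_0\Vert_1^2\le c_1\{\mathcal E_\lambda(f)+(1+\lambda)^2m^{-1}+\delta^2\}.\tag{5}$$

Taking $U=[0,t]\times\{k\}$ gives the bound for a cumulative incidence. If the censoring law is known, then $\delta=0$.

### 4.2 Convergence Rate at a Fixed Weight

**Assumption 2.** Time is continuous and $W$ has support $[0,1]^d$. Each $f_{0k}$ is bounded away from zero and is $\beta$-Hölder in $(t,w)$, for some $\beta>0$. Censoring is independent of $W$, and $G$ is $\beta$-Hölder on $[0,\tau]$.

We use the head of Anonymous (2027),
$$f_k(t\mid w)=\pi_k(w)\sum_{j=1}^M\omega_{kj}(w)\,\frac{\theta_j(t)}{\int_0^\tau\theta_j},$$
where $(\pi_0,\dots,\pi_K)$ and each $(\omega_{kj})_j$ are softmax vectors. The $\theta_j$ are B-splines of fixed degree at least $\beta-1$ on equally spaced knots.

Take $M\asymp n^{1/(2\beta+d+1)}$ and $N=M^d$. In the class $\mathcal F_n$, each logit is a ReLU network clipped to a fixed interval. Each network has parameters bounded by one, depth $\asymp\log n$, width $\asymp N$, and a budget of $\asymp N\log n$ nonzero parameters. The interval and the network-size constants are sufficiently large.

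Given $n$ iid subjects, let $\widehat f_n\in\mathcal F_n$ minimize the empirical objective to within $n^{-2\beta/(2\beta+d+1)}$. The likelihood is averaged over subjects and the ranking term over ordered pairs. Decode with $n$ further subjects, taking for $\widehat G$ the Kaplan–Meier estimator truncated below at $1/n$.

**Theorem 4.4 (Rate of the decoded B-spline estimator).** Under Assumptions 1–2, for every fixed $\lambda\ge0$ and $\rho>0$,
$$E\,\Vert\widehat{\operatorname{Dec}}\widehat f_n-f_0\Vert_1^2=O\big(n^{-2\beta/(2\beta+d+1)}\log^3n\big).$$

Apart from the logarithm, this is the usual minimax rate for smooth conditional densities (Efromovich, 2007; Li et al., 2022). The constant here may depend on $\lambda$.

## 5 Worked Example

Take one cause, one grid point before $\tau$, and $C=\tau$. Equation (3) becomes
$$\frac q{1-q}=\frac{1/(1-f)+b}{1/f+a}.$$
Consider two equally common patient types with true risks $0.8$ and $0.2$. Set $\rho=0.1$ and $\lambda=25/\{6(e^2-16e^{-2})\}\approx0.798$.

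At the predictions $0.6$ and $0.4$, the first type has
$$a=\lambda(1+4e^{-2})\approx1.229,\qquad b=\lambda(4+e^2)\approx9.084.$$
For the second type these values are interchanged. The decoded odds are exactly $4$ and $1/4$, which are the true odds. The gradient of the convex objective therefore vanishes, by (9) below. Hence $(0.6,0.4)$ is the population minimizer, and decoding removes its entire error.

## 6 Conclusion

Under Assumption 1, the exponential ranking loss changes how the true risks are represented but preserves them. A backward recursion recovers them, with an error bound uniform in the weight. The raw outputs remain available as ranking scores.

**Limitations.** Our constants grow exponentially in $1/\rho$, and we do not know whether this is necessary. The excess objective gives the likelihood weight one, so making it small can become harder as $\lambda$ grows. The decoder needs the censoring law or an estimate of it. Theorem 4.4 covers feedforward logits and approximate empirical minimizers, without oversampling. We report no experiments on clinical data.

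## A Appendix: Proofs of Theoretical Results

In A.1–A.4, the symbol $\lesssim$ hides constants depending only on $(K,\rho,g_*,s_*)$. We fix $f$, usually suppress $w$, and write $p=f_0$ and $q=\operatorname{Dec}f$. All constructions use integrals and convergent series, so they are measurable in $w$.

### A.1 Properties of the Decoder

**Lemma A.1.** Equation (3) has a unique probability solution, and $q(\partial)>0$.

*Proof.* Divide (3) by $G(s)$, integrate over $s\in(t,\tau]$, and sum over $k$:
$$S_q(t)=q(\partial)+\sum_k\int_{(t,\tau]}\Big[\int_{(t,r]}\frac{f_k(s)\Gamma_k(s,r)}{G(s)}\,\nu(ds)\Big]S_q(r)\,\mu_k(dr).$$
The bracket lies in $[0,1/G(\tau)]$. Iterating the integral operator orders its time arguments strictly. Its $j$th power therefore has supremum norm at most $x^j/j!$, where $x=\sum_k\mu_k([0,\tau])/G(\tau)<\infty$.

The Neumann series gives a unique bounded solution $Z\ge1$ when $q(\partial)$ is replaced by $1$. Since $S_q(0)=1$, we must have $S_q=Z/Z(0)$. Equation (3) then defines the required $q$. ∎

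Put $\kappa=e^{1/\rho}$. The indicator in (2) is nonincreasing in $t$, and the exponential multiplying it lies in $[1,\kappa]$. Since $F_k$ is nondecreasing,
$$a_k(t)\le\kappa\,a_k(s)\qquad(s\le t).\tag{6}$$
This inequality does not involve $\lambda$, and it is the source of the uniform bounds.

For bounded $u$, define
$$\mathcal T_ku(t)=\int_{[0,t]}\Gamma_k(s,t)f_k(s)u(s)\,\nu(ds).$$
This is the unique solution $V$ of $dV=f_k(u-a_kV)\,d\nu$ with $V(0)=0$. The operator $\mathcal T_k$ is positive, and $|\mathcal T_ku(t)|\le\sup_{[0,t]}|u|$. By (3) and Fubini's theorem,
$$\int(\mathcal T_ku)\,S_q\,d\mu_k=\int u\,Gq_k\,d\nu .\tag{7}$$
Write $\Vert u\Vert_k^2=\int u^2Gq_k\,d\nu$.

**Lemma A.2.** Let $u\ge0$ be bounded and $V=\mathcal T_ku$. Then:

1. $\Vert a_kV\Vert_\infty\le\kappa\Vert u\Vert_\infty$.
2. $V(t)/S(t)\le\kappa a_k(t)V(t)+e\,V(\tau)/S(\tau)$ for every $t$.
3. $\int a_kV^2S_q\,d\mu_k\le\kappa\Vert u\Vert_k^2$ and $\Vert a_kV\Vert_k^2\le4\kappa\Vert u\Vert_k^2$.

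*Proof.* We drop the subscript $k$ from $a,f,q,\mu,\Gamma,\mathcal T$.

Part 1 follows from (6) and the identity $\int_{[0,t]}\Gamma(s,t)a(s)f(s)\,\nu(ds)=1-\Gamma(0,t)$.

Part 2 is immediate if $\kappa a(t)S(t)\ge1$. Otherwise (6) gives $\int_{(t,\tau]}af\,d\nu\le\kappa a(t)S(t)<1$. Since $u\ge0$, this implies $V(\tau)\ge e^{-1}V(t)$; in discrete time, use $(1+x)^{-1}\ge e^{-x}$. The claim follows from $S(t)\ge S(\tau)$.

For part 3, let $\bar a(t)=\inf_{s\le t}a(s)$. This function is right-continuous and nonincreasing, and $\bar a\le a\le\kappa\bar a$. In both time settings $d(V^2)\le2V\,dV$. Hence
$$d(\bar aV^2)\le2\bar aV\,dV=f\,(y-a\,\bar aV^2)\,d\nu,\qquad y:=2\bar aVu-\bar aaV^2 .$$
The integrating factor $1/\Gamma(0,t)$ gives $\bar aV^2\le\mathcal Ty$. By (7),
$$0\le\int\bar aV^2S_q\,d\mu\le\int y\,Gq\,d\nu .$$
The bound $y\le u^2$ proves the first claim. The bound $y\le2u^2-\bar aaV^2/2$ gives $\int\bar aaV^2Gq\,d\nu\le4\Vert u\Vert_k^2$, which proves the second. ∎

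### A.2 Perturbations with a Prescribed Derivative

For a bounded direction $v=(v_k)$, put
$$V_k(t)=\int_{[0,t]}f_kv_k\,d\nu,\qquad X=\sum_kV_k/S,\qquad u_k=v_k+a_kV_k .$$
Then $V_k=\mathcal T_ku_k$. Conversely, every bounded $u$ arises from $v_k=u_k-a_k\mathcal T_ku_k$.

For $o=(t,k)$, let $I(o)=[0,t)$ and define
$$\begin{aligned}\Psi_v(o)&=-G(t)u_k(t)+\sum_l\int_{I(o)}V_l\,d\mu_l,\\ \Xi_v(o)&=G(t)\,(v_k^2+a_kV_k^2)(t)+\sum_l\int_{I(o)}\frac{V_l^2}S\,d\mu_l .\end{aligned}\tag{8}$$
For $o=\partial$, take $I(\partial)=[0,\tau]$ and omit the first term in each line. Since $q\{o:s\in I(o)\}=S_q(s)$, identity (7) gives
$$E_q\Psi_v=0\qquad\text{for every bounded }v.\tag{9}$$

**Lemma A.3.** Suppose $\mathcal L_\lambda(f)<\infty$ and $|v_k|,|X|\le c$ for all $k,t,w$. For $0<\varepsilon\le\min(1,\rho)/(2c)$, the family $f^\varepsilon_k=f_k(1+\varepsilon v_k)$ is a predictor, and
$$\mathcal L_\lambda(f^\varepsilon)-\mathcal L_\lambda(f)\le\varepsilon\,E_WE_p\Psi_v+\max(K,2/\rho)\,\varepsilon^2E_WE_p\Xi_v .$$

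*Proof.* We have $F_k^\varepsilon=F_k+\varepsilon V_k$ and $S^\varepsilon=S(1-\varepsilon X)>0$.

Use $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. An observed event changes the likelihood loss by at most $-\varepsilon v_k+\varepsilon^2v_k^2$. A censored observation changes it by at most $\varepsilon X+K\varepsilon^2\sum_lV_l^2/S^2$.

Each ranking term is multiplied by $e^{\varepsilon(V'-V)/\rho}$, where $V=V_k(Y\mid W)$ and $V'=V_k(Y\mid W')$. The exponent is at most one in absolute value, so this factor is at most
$$1+\varepsilon(V'-V)/\rho+2\varepsilon^2(V^2+V'^2)/\rho^2 .$$
Integrate out the second subject in the terms containing $V$, and the first subject in those containing $V'$. By (2), the weighted ranking loss changes by at most
$$\sum_kE\Big[\mathbb 1(D=k)\,a_k(Y)\Big(-\varepsilon V_k+\frac{2\varepsilon^2}\rho V_k^2\Big)(Y)+\int_{[0,Y)}\Big(\varepsilon V_k+\frac{2\varepsilon^2}\rho V_k^2\Big)db_k\Big].$$

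Now condition on $W$ and the outcome $o$, and average over $C$. An event at $t$ is observed with probability $G(t)$. Censoring is observed when $C\in I(o)$. Finally, $Y>s$ has conditional probability $\mathbb 1\{s\in I(o)\}G_+(s)$. Collecting terms and using $S\le1$ gives the stated bound. ∎

**Lemma A.4.** Let $\psi$ be bounded on $\mathcal O$ with $E_q\psi=0$, and set $z=E_q[|\psi|;\,o\ne\partial]/q(\partial)$. There is a direction $v$ with $\Psi_v=\psi$ and
$$|v_k|+a_k|V_k|+|V_k|/S\lesssim\Vert\psi\Vert_\infty+z,\qquad \Vert\Xi_v\Vert_\infty\lesssim(\Vert\psi\Vert_\infty+z)^2,\qquad E_q\Xi_v\lesssim E_q\psi^2+z^2 .$$

*Proof.* Solve the forward equation
$$G(t)u_k(t)=-\psi(t,k)+\sum_l\int_{[0,t)}\mathcal T_lu_l\,d\mu_l .$$
Its Neumann series converges by the same factorial bound as in Lemma A.1. The corresponding $v$ has $\Psi_v=\psi$ off $\partial$. Both functions have $q$-mean zero and $q(\partial)>0$, so they also agree at $\partial$.

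Let $u^+$ solve the same equation with $|\psi|$ in place of $-\psi$, and let $v^+,V^+$ be the associated functions. Positivity of the series gives $|u_k|\le u_k^+$ and $|V_k|\le V_k^+$. Since $\Psi_{v^+}=-|\psi|$ off $\partial$, identity (9) forces
$$\sum_l\int V_l^+\,d\mu_l=\Psi_{v^+}(\partial)=z .\tag{10}$$
Substituting this into the forward equation gives
$$u_k^+(t)\le\{|\psi(t,k)|+z\}/g_* .$$
Because $\mu_k(\{\tau\})\ge g_*/S(\tau)$, (10) also gives $V_k^+(\tau)/S(\tau)\le z/g_*$. Parts 1 and 2 of Lemma A.2 now yield
$$a_kV_k^+\lesssim\Vert\psi\Vert_\infty+z,\qquad V_k^+\le V_k^+/S\lesssim a_kV_k^++z .$$
Together with (10), these prove both uniform bounds.

They also give the pointwise inequalities
$$v_k^2+a_kV_k^2\lesssim(u_k^+)^2+(a_kV_k^+)^2+z^2,\qquad V_k^2/S\lesssim a_k(V_k^+)^2+zV_k^+ .$$
Integrate the first against $Gq_k\,d\nu$ and the second against $S_q\,d\mu_k$. Part 3 of Lemma A.2 and (10) give
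$$E_q\Xi_v\lesssim\sum_k\Vert u_k^+\Vert_k^2+z^2\lesssim E_q\psi^2+z^2.\qquad∎$$

### A.3 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* We may assume $\mathcal L_\lambda(f)<\infty$. For each $w$ we choose $\psi$, take $v$ from Lemma A.4, and put $\gamma=-E_p\psi$. We claim that the choice can be made so that
$$\Vert\psi\Vert_\infty+z\lesssim1,\qquad H^2(p,q)\lesssim\gamma,\qquad E_p\Xi_v\lesssim\gamma .\tag{11}$$

*Case $q(\partial)\ge s_*/2$.* Let $\varphi=(q-p)/(q+p)$, with $0/0=0$, and let $\psi=\varphi-E_q\varphi$. Then $\Vert\psi\Vert_\infty\le2$ and
$$\gamma=\int\frac{(q-p)^2}{q+p}\in[H^2(p,q),2],\qquad E_q\psi^2\le\gamma,\qquad z^2\le4\gamma/s_*^2 .$$
Since $p\le2q+2(\sqrt p-\sqrt q)^2$, we get
$$E_p\Xi_v\le2E_q\Xi_v+2\Vert\Xi_v\Vert_\infty H^2(p,q)\lesssim\gamma .$$

*Case $q(\partial)<s_*/2$.* Let $\psi=q(\partial)-\mathbb 1_{\{\partial\}}$. Then $\Vert\psi\Vert_\infty\le1$, $z\le1$, and $\gamma=p(\partial)-q(\partial)\ge s_*/2$. Both $H^2(p,q)$ and $\Xi_v$ are $\lesssim1$, so (11) holds again.

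By (11) and Lemma A.4, $v$ and $X$ are $\lesssim1$ uniformly in $w$. Apply Lemma A.3 with a sufficiently small $\varepsilon=\varepsilon(K,\rho,g_*,s_*)$:
$$\mathcal E_\lambda(f)\ge\mathcal L_\lambda(f)-\mathcal L_\lambda(f^\varepsilon)\ge\frac\varepsilon2E_W\gamma\gtrsim E\,H^2(p,q).\qquad∎$$

*Proof of Corollary 4.2.* Put $\Lambda=\lambda\kappa/\rho$. This bounds both $a_k$ and the mass of $b_k$, so $\Gamma_k\ge e^{-\Lambda}$. Keeping only the atom at $\tau$ in (3) gives
$$f_k\le\frac{e^\Lambda S_f(\tau)}{g_*\,q(\partial)}\,q_k .\tag{12}$$

Let $f^{(j)}$ be a minimizing sequence, with decoded laws $q^{(j)}$. By Theorem 4.1, $q^{(j)}\to f_0$ in $L^1(\nu\otimes P_W)$ and $P\{q^{(j)}(\partial\mid W)<s_*/2\}\to0$. By (12), $(f^{(j)}-cf_0)_+\to0$ in $L^1$ for $c=2e^\Lambda/(g_*s_*)$. The sequence is therefore uniformly integrable.

By the Dunford–Pettis theorem and Mazur's lemma, convex combinations of its tails converge in $L^1$ to some $f^\lambda$. The objective is convex and lower semicontinuous in $L^1$, so $f^\lambda$ attains the infimum. Finiteness of $R(f^\lambda)$ forces $S_{f^\lambda}(\tau\mid W)>0$ almost surely. Thus $f^\lambda$ is a predictor after modification on a null set.

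By Theorem 4.1, every minimizer decodes to $f_0$. By (12), it vanishes almost everywhere on $\{f_0=0\}$. On $\{f_0>0\}$ it is unique by strict convexity of $-\log$. ∎

### A.4 Proof of Theorem 4.3

Suppose $\xi_1,\dots,\xi_m$ are iid processes, each a difference of two nondecreasing right-continuous processes with values in $[0,c]$. Then
$$E\sup_t\Big|\frac1m\sum_i\xi_i(t)-E\xi_1(t)\Big|^2\lesssim c^2/m .\tag{13}$$
Indeed, each monotone part is $c$ times the conditional distribution function of an auxiliary variable. Jensen's inequality then reduces (13) to the Dvoretzky–Kiefer–Wolfowitz inequality.

The bound applies to $\widehat B_k([0,t])$. It also applies to $\widehat A_k$, because
$$\mathbb 1(Y>t)e^{F_k(t)/\rho}=e^{F_k(t\wedge Y)/\rho}-\mathbb 1(Y\le t)e^{F_k(Y)/\rho}.$$

If $q(\partial)<s_*/2$, then $H^2(p,q)\gtrsim1$, so the contribution of such $w$ is covered by Theorem 4.1. For the remaining $w$, apply Lemma A.4 to $\psi=\mathbb 1_U-q(U)$. The resulting $v$ does not depend on the validation sample, and $u_k$, $v_k$, $a_kV_k$ and $X$ are all $\lesssim1$ in absolute value.

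Let $\widehat\Psi_v$ be the first line of (8), computed for the same $v$ with the estimated quantities. Identity (9) uses only the decoding equation, so $E_{\widehat q}\widehat\Psi_v=0$. Therefore
$$|\widehat q(U)-q(U)|=|E_{\widehat q}(\Psi_v-\widehat\Psi_v)|\le\Vert\Psi_v-\widehat\Psi_v\Vert_\infty .$$

Set $h_l=(\lambda/\rho)e^{F_l/\rho}V_l\mathbb 1_{[0,\tau)}$. With the first two terms omitted at $\partial$,
$$\begin{aligned}(\Psi_v-\widehat\Psi_v)(o)={}&\{(\widehat G-G)u_k\}(t)+\{\widehat G(\widehat a_k-a_k)V_k\}(t)+\int_{I(o)}X\,d(\Pi-\widehat\Pi)\\&+\sum_l\int_{I(o)}h_l(G_+-\widehat G_+)\,d\widehat B_l+\sum_l\int_{I(o)}h_lG_+\,d(B_l-\widehat B_l).\end{aligned}$$
On $[0,\tau)$ we have $A_l\ge g_*s_*$, so $(\lambda/\rho)|V_l|\lesssim a_l|V_l|\lesssim1$. In particular, $|h_l|\lesssim1$. At $\tau$, the functions $A_l,\widehat A_l,G_+,\widehat G_+$ all vanish. We bound the five terms as follows.

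- The first and fourth are $\lesssim\Vert\widehat G-G\Vert_\infty$, since $\widehat B_l$ has mass at most one.
- The second is $\lesssim\max_k\Vert\widehat A_k-A_k\Vert_\infty$, whose mean square is $\lesssim1/m$.
- For the third, $S(t-)\,dX=\sum_kf_k(v_k+X)\,d\nu$, so $X$ has total variation $\lesssim-\log S(\tau)$. Integration by parts bounds the term by a constant times $\{1-\log S(\tau)\}\Vert\widehat G-G\Vert_\infty$.
- For fixed $U$ and $w$, the fifth is a centered empirical process with bounded deterministic weights. By (13), its supremum over $o$ has mean square $\lesssim1/m$.

Averaging over $W$ and applying Theorem 4.1 proves (4).

For (5), note that $h_lG_+$ has supremum norm and total variation $\lesssim\lambda$, uniformly in $U$. The fifth term is therefore $\lesssim\lambda\sum_l\sup_t|(\widehat B_l-B_l)([0,t])|$ for all $U$ simultaneously. The other four bounds are already simultaneous in $U$. Taking the supremum over $U$ and using (13) proves (5). ∎

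### A.5 Proof of Theorem 4.4

Constants may now also depend on $\lambda$, $\tau$, the constants defining $\mathcal F_n$, and the quantities in Assumption 2. The main task is to show that $f^\lambda$ inherits the smoothness of $f_0$.

**Step 1: Bounds and stationarity.** Take $f=f^\lambda$, so that $q=p$ for almost every $w$. Integrating (12) gives $1-S(\tau)\le e^\Lambda S(\tau)/(g_*s_*)$, so $S(\tau)$ is bounded below.

By (3), $f_k=Gp_k/r_k$, where $r_k(s)=\int_{[s,\tau]}\Gamma_k(s,t)S_p(t)\,\mu_k(dt)$ satisfies
$$e^{-\Lambda}g_*s_*\le r_k\le1/S(\tau)+\Lambda .$$
The function $r_k$ is continuous because $\mu_k$ has no atoms in $[0,\tau)$. Thus $f_k$ has a continuous version, bounded above and away from zero uniformly in $w$.

Applying Fubini's theorem to (9) gives $\Phi(f,p)=0$, where
$$\Phi(f,p)_k(t)=-\frac{Gp_k}{f_k}(t)+\int_{[t,\tau]}S_p\,d\mu_k-\int_t^\tau Gp_ka_k\,ds .\tag{14}$$

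**Step 2: Smoothness in $w$.** Freeze $A_k$ and $B_k$ at their values for $f^\lambda$. Regard $\Phi$ as a map of $(f,p)\in C[0,\tau]^K\times C[0,\tau]^K$, with $a_k$ and $\mu_k$ depending on $f$ through $F_k$ and $S$.

Consider the open convex set where $c<f_k,p_k<1/c$ and $S_f(\tau),S_p(\tau)>c$. For small $c$, it contains the closure of the solutions from Step 1. On this set, $\Phi$ is smooth with bounded derivatives of each order. It is the $L^2$ gradient in $f$ of
$$-\sum_k\int Gp_k\log f_k\,dt-\int S_p\log S\,d\Pi+\rho\sum_k\Big(\int Gp_ka_k\,dt+\int S_pG_+\,db_k\Big),$$
and each of these terms is convex. Hence
$$(\partial_f\Phi\,h)_k=(Gp_k/f_k^2)\,h_k+(\mathcal Nh)_k ,$$
where $\mathcal N$ is positive semidefinite on $L^2$. It is also bounded from $L^2$ to $C[0,\tau]^K$, since it involves $h$ only through its integrals.

The multiplier $Gp_k/f_k^2$ is bounded below, so $\partial_f\Phi$ is coercive and boundedly invertible on $L^2$. Solving the last display for $h_k$ shows that it is also invertible on $C[0,\tau]^K$, with uniformly bounded inverse. The same holds for its averages along segments. Consequently, any two solutions of $\Phi=0$ in this set satisfy
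$$\Vert f-\tilde f\Vert_\infty\lesssim\Vert p-\tilde p\Vert_\infty .$$

Since $W$ has full support, $w\mapsto f^\lambda(\cdot\mid w)$ extends continuously to $[0,1]^d$ and still solves $\Phi=0$. By the implicit function theorem, it is locally a smooth function of $f_0(\cdot\mid w)$. The derivatives of that function are polynomial in $(\partial_f\Phi)^{-1}$ and the derivatives of $\Phi$, so they are bounded and Lipschitz. Therefore $w\mapsto f^\lambda(\cdot\mid w)$ is $\beta$-Hölder into $C[0,\tau]^K$.

**Step 3: Smoothness in $t$.** On $[0,\tau)$, we have $A_k=G\,E[S_0e^{F_k/\rho}]$, and $B_k$ has density $G\,E[f_{0k}e^{-F_k/\rho}]$. Write $b_k'$ for the density of $b_k$. Integration by parts in (14) gives
$$\frac{Gf_{0k}}{f_k}=\frac{GS_0}S+\int_t^\tau G\,\{(S_0/S)'+S_0b_k'-f_{0k}a_k\}\,ds .$$
Suppose $f(\cdot\mid w)$ is uniformly $\alpha$-Hölder for some $\alpha\le\beta$, where $\alpha=0$ means bounded. Then the right side is uniformly $\min(\alpha+1,\beta)$-Hölder. It is bounded below, so $f$ has the same regularity. Iterating from $\alpha=0$ shows that $f^\lambda(\cdot\mid w)$ is $\beta$-Hölder uniformly in $w$.

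**Step 4: Approximation and entropy.** Spline quasi-interpolation (Schumaker, 2007, Chapter 6) provides uniformly bounded linear functionals $\ell_j$ on $C[0,\tau]$. Each is supported on the support of $\theta_j$ and satisfies $\ell_j(1)=1$. On a $\beta$-Hölder ball,
$$\Big\Vert g-\sum_j\ell_j(g)\theta_j\Big\Vert_\infty\lesssim M^{-\beta}.$$

Let $c_{kj}(w)=\ell_j(f_k^\lambda(\cdot\mid w))\int\theta_j$. By Step 2, the functions $Mc_{kj}$ lie in a fixed $\beta$-Hölder ball. By Steps 1 and 3 and locality, they are bounded away from zero for large $M$, as is $1-\sum_{k,j}c_{kj}$. The softmax head represents the quasi-interpolant exactly, with logits
$$\log(Mc_{kj}),\qquad\log\sum_jc_{kj},\qquad\log\Big(1-\sum_{k,j}c_{kj}\Big).$$
These also lie in a fixed $\beta$-Hölder ball.

By Theorem 5 of Schmidt-Hieber (2020), networks of the stated size approximate each logit uniformly within $O(N^{-\beta/d})=O(M^{-\beta})$. Changing all logits by at most $\eta$ changes $\log f_k$ and $\log S$ by at most $4\eta$. Hence some $f^*\in\mathcal F_n$ has $\Vert f^*-f^\lambda\Vert_\infty\lesssim M^{-\beta}$.

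By Lemma 5 of the same paper, each logit class has a uniform $n^{-1}$-net of log-cardinality $O(N\log^3n)$. Thus $\mathcal F_n$ has an $O(n^{-1})$-net of log-cardinality $O(MN\log^3n)$. Clipping bounds all densities in $\mathcal F_n$ above, and keeps densities and survival functions away from zero.

**Step 5: Estimation.** The difference between the empirical objectives at $f\in\mathcal F_n$ and at $f^\lambda$ is a U-statistic $\mathcal U_n(f)$ of order two. Its mean is $\mathcal E_\lambda(f)$. Its kernel is bounded and has second moment $\lesssim\Vert f-f^\lambda\Vert_2^2$, the norm being that of $L^2(dt\otimes P_W)$.

Strong convexity of $-\log$ on bounded intervals and convexity of the remaining terms give
$$\Vert f-f^\lambda\Vert_2^2\lesssim\mathcal L_\lambda(f)+\mathcal L_\lambda(f^\lambda)-2\mathcal L_\lambda\big(\tfrac12(f+f^\lambda)\big)\le\mathcal E_\lambda(f).$$
Bernstein's inequality holds for such U-statistics with $\lfloor n/2\rfloor$ in place of $n$, by the blocking argument of Hoeffding (1963, Section 5). Apply it over the net. With probability at least $1-e^{-x}$, all $f\in\mathcal F_n$ satisfy
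$$|\mathcal U_n(f)-\mathcal E_\lambda(f)|\le\tfrac12\mathcal E_\lambda(f)+O\{(MN\log^3n+x)/n\}.$$

The first variation of $\mathcal L_\lambda$ vanishes at $f^\lambda$, so Taylor's theorem gives $\mathcal E_\lambda(f^*)\lesssim M^{-2\beta}$. Comparing $\widehat f_n$ with $f^*$ and integrating over $x$ yields
$$E\,\mathcal E_\lambda(\widehat f_n)\lesssim M^{-2\beta}+\frac{MN\log^3n}n\lesssim n^{-2\beta/(2\beta+d+1)}\log^3n .$$

Finally, Bitouzé et al. (1999) bound the tail of the Kaplan–Meier error weighted by the survival function of the other variable. In our notation,
$$P\Big\{\sqrt n\,\sup_tP(T>t)\,|\widehat G(t)-G(t)|>x\Big\}\le2.5\,e^{-2x^2+cx}$$
before truncation, with $c$ an absolute constant. Truncation changes $\widehat G$ by at most $1/n$. Since $P(T>\tau)\ge s_*$ and $S_{\widehat f_n}(\tau)$ is bounded below, $\delta^2=O(1/n)$. Applying (5) conditionally on the training sample completes the proof. ∎
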